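\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rdg}{\mathrm{Rdg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{Optimal Convex Shapes for Reverse Isoperimetric Problems\\ in Dimension Three are Countable Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

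\begin{document}
\maketitle

\begin{abstract}
We study convex domains of $\R^3$ which locally minimize $F(\Om)-P(\Om)$, where $P$ is the surface area and $F$ is an increasing functional built from the volume, the first Dirichlet eigenvalue and energies of Poisson problems. In the plane, such minimizers are polygonal away from the obstacles. In space, earlier results only make the Gauss curvature vanish. We prove, with no regularity assumption, that almost every boundary point lies in a flat facet, unless its face touches an obstacle. A minimizer which touches no obstacle is locally a half-space or a dihedral wedge, outside a closed set carrying neither area nor mean curvature. The proof relies on a description of the boundary near its ridges and on a weighted estimate of second order shape derivatives.
\end{abstract}

\section{Introduction}

This paper is concerned with the solutions of
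\begin{equation}\label{pb}
\min\big\{J(\Om)=F(\Om)-P(\Om),\ \ \Om\subset\R^N\text{ bounded, open, convex},\ \partial\Om\subset\overline D\big\},
\end{equation}
where $P$ is the perimeter, $D$ is a given open set, and $F$ is a lower order term involving the volume and PDE energies. The usual choices for $D$ are an annulus and the whole space. The question we consider is whether, for $N=3$, the solutions are polyhedral away from $\partial D$.

For $N=2$ they are. Lamboley and Novruzi \cite{LN} proved this for local functionals, developing an idea of Lachand-Robert and Peletier \cite{LRP}. Lamboley, Novruzi and Pierre extended it to functionals depending on a PDE \cite{LNP1,LNP2}; see also \cite{LNP3}. These proofs use that the curvature of a plane convex curve is a scalar measure, which can be perturbed almost freely.

For $N\ge3$ much less is known. Bucur, Fragal\`a and Lamboley \cite[Theorem 4.5]{BFL} excluded smooth pieces with positive Gauss curvature. In \cite[Theorem 4.8, Corollary 4.9]{LNP2}, estimates of second order shape derivatives are used to show that the linear deformations which preserve convexity in both directions form a finite dimensional space. It follows there that the Gauss curvature vanishes on $C^2$ pieces. For the capacity problem of P\'olya and Szeg\H o, Zhang and Zhang \cite{ZZ} recently excluded even a single point with positive definite Alexandrov Hessian. For Newton's resistance problem, Plakhov \cite{Pl} showed that $C^1$ pieces contain no extreme point. None of these results provides a flat piece of boundary.

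Here we show that in $\R^3$, when $F$ is increasing, the flat pieces fill the boundary.
\begin{itemize}
\item Almost every boundary point lies in a {\bf facet}, unless its face touches $\partial D$. In particular, the surface area measure of a minimizer which does not touch $\partial D$ is a sum of Dirac masses.
\item The mean curvature of such a minimizer is carried by countably many {\bf straight edges}, each shared by two facets.
\item We make {\bf no regularity assumption}, and only use local minimality.
\end{itemize}
The result falls short of the planar one in three respects. We do not prove that the number of facets is finite, we need a sign for the first derivative of $F$, and we do not treat exterior problems.

The linear deformations of \cite{LNP2} are not suited to this question, because they cannot move a ruled piece of boundary independently of the pieces next to it. We fold a thin ruled strip and let its two ends slide on the rest of the boundary. Such a deformation is not small in $W^{1,\infty}$, and two new estimates are needed to compute its second variation. The first shows that optimality forces some regularity near a ridge. The second is a weighted form of the $H^{1/2}$ estimate of \cite{LNP2}.

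Section \ref{s:main} describes the functionals and states the results. Section \ref{s:est} contains the weighted estimate and the first order optimality conditions. In Section \ref{s:app} we apply them to the faces of an optimal shape.

\section{Main results}\label{s:main}

\subsection{Class of energy functionals}

From now on $N=3$. We take $F=R(E_1,\dots,E_m)$, where $R$ is of class $C^2$ and each $E_i$ has one of the following forms.
\begin{itemize}
\item {\bf Integral energy:} for smooth functions $j$ and $f$,
\begin{equation}\label{Ej}
E(\Om)=\int_\Om j(X,U)\,dX,\qquad U\in H^1_0(\Om),\quad-\Delta U=f.
\end{equation}
This includes the volume, the integrals $\int_\Om h$, the torsional rigidity and the Dirichlet energy $E_f=-\frac12\int_\Om fU$. The adjoint state $V\in H^1_0(\Om)$ solves $-\Delta V=\partial_Uj(X,U)$.
\item {\bf First Dirichlet eigenvalue:} $E(\Om)=\lambda_1(\Om)$. In this case $U=V$ denotes the positive eigenfunction with unit $L^2$ norm.
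\end{itemize}
On a convex domain, $U$ and $V$ belong to $H^2\cap W^{1,\infty}$. The map $\xi\mapsto E((I+\xi)\Om)$ is $C^2$ near $0$ in $W^{1,\infty}$, and
\[
E'(\Om)(\xi)=\int_{\partial\Om}g_E\,\xi\cdot n,\qquad g_E=j(\cdot,0)+\partial_nU\,\partial_nV\quad\text{or}\quad g_{\lambda_1}=-|\nabla U|^2;
\]
see \cite[Chapter 5]{HP} and \cite{LNP1}. The {\em shape gradient} of $F$ is the bounded function $g=\sum_i\partial_iR\;g_{E_i}$.

\subsection{Structure of optimal shapes}

We say that $\Om_0\neq\emptyset$ is a {\em local minimizer} if it minimizes $J$ among the sets admissible in \eqref{pb} which are close to it in the Hausdorff distance.

\begin{definition}
A {\em face} is the intersection of $\overline\Om_0$ with a supporting plane. It is {\em free} if it does not meet $\partial D$. A {\em facet} is a face of dimension two, and an {\em edge} is a nondegenerate segment which is the intersection of two facets. A boundary point is {\em regular}, a {\em ridge point} or a {\em vertex} according as its normal cone has dimension $1$, $2$ or $3$. A regular point lies in exactly one face. The two {\em sides} of a ridge point are the faces given by its two extreme normals.
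\end{definition}

We place the origin in $\Om_0$ and denote by $\bu$ the gauge function of $\Om_0$. We measure the mean curvature by the nonnegative measure $\mathcal K=\Delta_{\mathbb S^2}\bu+2\bu$, carried radially to $\partial\Om_0$. It plays the role of $u''+u$ in the planar theory.

\begin{theorem}\label{th:main}
Let $\Om_0\subset\R^3$ be a local minimizer for \eqref{pb}, and assume that $g>0$ almost everywhere on $\partial\Om_0\cap D$.
\begin{itemize}
\item[i)] For $\Ha^2$-almost every $X\in\partial\Om_0$, the face of $X$ is a facet or meets $\partial D$.
\item[ii)] For $\Ha^1$-almost every ridge point, each of the two sides is a facet or meets $\partial D$.
\item[iii)] The measure $\mathcal K$ vanishes on the set of regular points whose face is free.
\end{itemize}
\end{theorem}

The next statement is what we mean by a countable polyhedron.

\begin{corollary}\label{cor:main}
Assume in addition that $\partial\Om_0\subset D$. Then there is a closed set $S\subset\partial\Om_0$, with $\Ha^2(S)=\mathcal K(S)=0$, such that $\Om_0$ is a half-space or a dihedral wedge near each point of $\partial\Om_0\setminus S$. The surface area measure of $\Om_0$ is purely atomic, and $\mathcal K$ is carried by countably many edges.
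\end{corollary}

\begin{proof}
There are countably many facets, edges and vertices. Near a relative interior point of a facet or of an edge, $\Om_0$ is a half-space or a wedge. These points form an open subset of $\partial\Om_0$; let $S$ be its complement. By i), $\Ha^2(S)=0$. By ii), the nonregular points of $S$ form an $\Ha^1$-null set, which $\mathcal K$ does not charge. By iii), $\mathcal K(S)=0$.
\end{proof}

\begin{remark}
The condition $g>0$ holds for $F=c\,|\Om|$ with $c>0$. More generally it holds for $F=R(|\Om|,E_f,\lambda_1)$ if $\partial_1R>0$ and $\partial_2R,\partial_3R\le0$. Minimizers then exist among the convex sets lying between two concentric balls \cite{LNP2}, and the theorem applies to them. It also applies to $J=R(E_1,\dots,E_m,P)$ with $\partial_PR<0$, since by the implicit function theorem a local minimizer of this functional is a local minimizer of some $\widetilde R(E_1,\dots,E_m)-P$.
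\end{remark}

\section{Estimates of the variations}\label{s:est}

\subsection{Description of the method}\label{ss:method}

We have to show that the free faces of dimension $0$ and $1$ cover no area. We first cut the body by many planes close to tangent planes, and find that regular points carry no curvature. This alone gives no facet: think of a cylinder over a convex curve whose curvature is a sum of Dirac masses on a dense set. Such a surface can be folded along its rulings. However, the admissible amplitude may be smaller than any power of the width of the fold, so that no first order error can be tolerated. Most of the work goes into constructing an exact fold and computing its second variation.

We work in a chart. Given orthonormal coordinates, set
\[
u(z)=\bu(z,1),\qquad X(z)=(z,1)/u(z),\qquad z=(x,y)\in\R^2 .
\]
The function $u$ is convex, positive and Lipschitz. A projective map sends its graph onto $\partial\Om_0\cap\{X_3>0\}$, and preserves faces and types of points. Fix a bounded open set $\omega$ with $X(\overline\omega)\subset D$. For $p\in\R^2$, let
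\[
\ell_p(z)=p\cdot z-u^*(p),\qquad T(p)=\{u=\ell_p\}=\partial u^*(p),
\]
where $u^*$ is the Legendre transform. We call the slope $p$ {\em free} if $\emptyset\ne T(p)\subset\omega$. The free slopes form an open set, on which $u^*$ is continuous and $T$ is upper semicontinuous. If $\Sigma$ is a compact set of free slopes, then $T(\Sigma)=\bigcup_{p\in\Sigma}T(p)$ is compact, and $u-\ell_p\ge c(1+|z|)$ outside $\omega$ for $p\in\Sigma$. With countably many choices of the coordinates and of $\omega$, every free face of $\Om_0$ is obtained from a free slope.

A {\em ruling} is a face $T(p)$, with $p$ free, which is a nondegenerate segment and contains a regular point. We write $\Reg$ and $\Rdg$ for the sets of regular points and of ridge points in $\omega$. At a ridge point $\partial u(z)=[p^-,p^+]$. We denote by $\nu$ the image under $\nabla u$ of the Lebesgue measure on $\omega$. All sets of slopes below are Borel or analytic, hence measurable. We use three standard facts.
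\begin{itemize}
\item[(F1)] If $u$ is affine on a segment, a subgradient at an interior point of the segment is a subgradient at all its points. Hence an open segment joining a regular point to another point of its face consists of regular points. Dually, if $p$ is interior to a segment $[p',p'']\subset\partial u(z)$, then $T(p)=T(p')\cap T(p'')$.
\item[(F2)] Vertices are countable, and $\Rdg$ is the rectifiable jump set of $\nabla u\in BV(\omega)$. The diffuse part of $D^2u$ is its restriction to $\Reg$. It vanishes on $\{\nabla u\in\Sigma\}$ if $\Ha^1(\Sigma)=0$ \cite[Proposition 3.92]{AFP}.
\item[(F3)] A continuous function which is touched from below at every point, locally, by an affine function is locally convex.
\end{itemize}

A {\em competitor} is a convex function $\tilde u=u+w$ on $\R^2$ with $w=0$ outside $\omega$ and $\|w\|_\infty$ small. Extending $w$ to $\R^3$ by $1$-homogeneity and by zero, we obtain the gauge function $\bu+w$ of an admissible set $\widetilde\Om$ close to $\Om_0$. We put $\hat g(z)=g(X(z))\,u(z)^{-4}$. This function is bounded, and positive almost everywhere in $\omega$.

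\subsection{A weighted estimate of the second order shape derivative}

For $\Gamma=\emptyset$, the next result is a form of the $H^{1/2}$ estimate of \cite{LNP2}. The proof follows the material derivative approach of that paper. The weight comes from the decay of the state functions near a ridge.

\begin{proposition}\label{p:weight}
Let $\Gamma\subset\omega$ be a compact set, possibly empty, on which $\operatorname{diam}\partial u$ is bounded below by a positive constant. There are $\kappa\in(0,\frac12)$ and $C$ such that, for every competitor with $w\neq0$ and every $\eta\in(0,1]$,
\begin{equation}\label{weight}
\Big|F(\widetilde\Om)-F(\Om_0)+\int\hat g\,w\Big|\le C\int d^{2\kappa}\Big(\eta d\,|\nabla w|^2+\frac{w^2}{\eta d}\Big),
\end{equation}
where $d=\min\{1,\dist(\cdot,\Gamma)+\|w\|_\infty\}$.
\end{proposition}

\begin{proof}
For $\tau\in[0,1]$ let $\Om_\tau$ be the convex set with gauge function $\bu_\tau=\bu+\tau w$. On these sets $U,V$, their gradients and their Laplacians are uniformly bounded. Hence $|E_i(\widetilde\Om)-E_i(\Om_0)|\le C\int|w|$. Since the right-hand side of \eqref{weight} controls $\int w^2$, it is enough to treat $F=E$. The term $\int_\Om j(\cdot,0)$ has a remainder $O(\int w^2)$, as one sees in polar coordinates. So we may assume $j(\cdot,0)=0$.

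\smallskip\noindent{\it Step 1.} We claim that for $\Om=\Om_\tau$ and every Lipschitz field $\xi$,
\begin{equation}\label{Esec}
|E''(\Om)(\xi,\xi)|\le C\mathcal Q,\qquad
\mathcal Q=\int_\Om|\xi|^2+\big(|U|+|V|+|\nabla U|^2+|\nabla V|^2\big)|\nabla\xi|^2 .
\end{equation}
Let $\Phi=I+\sigma\xi$, $\mathsf J=\det D\Phi$ and $A=\mathsf J\,D\Phi^{-1}D\Phi^{-T}$. Let $\hat U$ be the state on $\Phi(\Om)$, pulled back to $\Om$. Primes denote derivatives at $\sigma=0$.

For \eqref{Ej}, put $\hat f=\mathsf J\,f\circ\Phi$ and $\hat\jmath=\mathsf J\,j(\Phi,\cdot)$. Then $-\dv(A\nabla\hat U)=\hat f$, so that $-\Delta\hat U'=\dv(A'\nabla U+f\xi)$ and $\|\hat U'\|_{H^1}^2\le C\mathcal Q$. Differentiating the equation twice and testing with $V$, we find
\[
E''=\int_\Om\hat\jmath\,''+2\,\partial_U\hat\jmath\,'\,\hat U'+\partial_U^2j\,\hat U'^2+\hat f''V-A''\nabla U\cdot\nabla V-2A'\nabla\hat U'\cdot\nabla V .
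\]
We have $|\hat\jmath\,''|\le C|U|(|\xi|+|\nabla\xi|)^2$. In the second term we integrate $\dv\xi$ by parts, which bounds it by $C\|\xi\|_{L^2}\|\hat U'\|_{H^1}$. The other terms are bounded by $C\mathcal Q$ directly.

For $\lambda_1$, normalize $\int\hat UU=1$ and let $l(\varphi)=\int A'\nabla U\cdot\nabla\varphi-\lambda_1\mathsf J'U\varphi$. Then $\|l\|_{H^{-1}}^2\le C\mathcal Q$, $\lambda_1'=l(U)$, and $(-\Delta-\lambda_1)\hat U'=\lambda_1'U-l$. The spectral gap is uniform near $\Om_0$, so $\|\hat U'\|^2_{H^1}\le C\mathcal Q$. Now \eqref{Esec} follows from
\[
\lambda_1''=\int_\Om\big(A''\nabla U\cdot\nabla U-\lambda_1\mathsf J''U^2-2\lambda_1'\mathsf J'U^2\big)+2\,l(\hat U').
\]

\noindent{\it Step 2.} Let $X_0\in X(\Gamma)$ and $s=\|w\|_\infty$. Since $\Om_\tau\subset(1+Cs)\Om_0$, the set $\Om_\tau$ lies in a wedge of fixed opening $\alpha<\pi$ whose axis passes within $Cs$ of $X_0$. Choose $\kappa\in(0,\frac12)$ with $(1+2\kappa)\alpha<\pi$. In cylindrical coordinates about this axis, with $|\phi|\le\alpha/2$, the function $r^{1+\kappa}\cos((1+2\kappa)\phi)$ is nonnegative, and its Laplacian is at most $-c<0$ in $\Om_\tau$. By comparison,
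\[
|U|+|V|\le C(|X-X_0|+s)^{1+\kappa}.
\]
In a convex domain, a half-ball barrier and the interior gradient estimate give
\[
|\nabla U(X)|\le C\rho^{-1}\sup_{B_\rho(X)\cap\Om_\tau}|U|+C\rho\|\Delta U\|_\infty .
\]
The same holds for $V$. Thus $|\nabla U|+|\nabla V|\le C(|X-X_0|+s)^\kappa$.

\smallskip\noindent{\it Step 3.} Extend $d$ by $0$-homogeneity and let $\chi=\big(1-2|1-\bu_\tau|/(\eta d)\big)_+$. For small $\sigma$, the map $X\mapsto X+\chi\,(\bu_\tau/\bu_{\tau+\sigma}-1)X$ sends $\Om_\tau$ onto $\Om_{\tau+\sigma}$. Therefore
\[
\frac{d^2}{d\tau^2}E(\Om_\tau)=E''(\Om_\tau)(\xi,\xi)+E'(\Om_\tau)\big(2\chi w^2\bu_\tau^{-2}X\big),\qquad\xi=-\chi w\bu_\tau^{-1}X .
\]
The last term is $O(\int w^2)$. The field $\xi$ is supported in a layer of thickness at most $C\eta d$. In this layer $|\nabla\xi|\le C(|\nabla w|+|w|/(\eta d))$, and by Step 2 the weight in \eqref{Esec} is at most $Cd^{2\kappa}$. So the second derivative is bounded by the right-hand side of \eqref{weight}. The first derivative at $\tau=0$ is $-\int\hat gw$, and Taylor's formula concludes the proof.
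\end{proof}

\subsection{First order optimality conditions}

In the chart, the area is the integral of $L[u]=L(z,u,\nabla u)$, where
\[
L(z,s,p)=s^{-3}\sqrt{|p|^2+(s-z\cdot p)^2}.
\]
This function is smooth for $s>0$, with $L_{pp}>0$. On the relevant compact sets,
\[
\B(p',p):=L(z,u,p')-L(z,u,p)-L_p(z,u,p)\cdot(p'-p)
\]
is therefore comparable to $|p'-p|^2$. Let $H=\dv L_p[u]-L_s[u]$. Planes are minimal surfaces, so $\operatorname{tr}L_{pz}+L_{ps}\cdot p=L_s$. The chain rule in $BV$ \cite[Theorem 3.96]{AFP} then gives
\[
H=L_{pp}[u]:D^2u|_{\Reg}+(m^++m^-)\,\Ha^1|_{\Rdg},\qquad m^\pm=\frac{\B(p^\mp,p^\pm)}{|p^+-p^-|}.
\]
On $\omega$, the measure $H$ is comparable to $|D^2u|$ and to $\mathcal K$.

A competitor satisfies $\int|\nabla w|^2\le\|w\|_\infty|\Delta w|(\omega)\le C\|w\|_\infty$. We expand $L$, and use \eqref{weight} with $\Gamma=\emptyset$ and $\eta=\|w\|_\infty^{1/2}$. Minimality yields
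\begin{equation}\label{basic}
\int w\,dH-\int\hat g\,w\ \ge\ \int\B(\nabla\tilde u,\nabla u)-C\|w\|_\infty^{3/2}.
\end{equation}

The curvature of a ridge has to be shared between its two sides. To this end we define a measure $\mu$ on the pairs $(z,p)$ by
\[
\int a\,d\mu=\int_{\Reg}a(z,\nabla u)\,dH+\int_{\Rdg}\big(m^+a(z,p^+)+m^-a(z,p^-)\big)\,d\Ha^1 .
\]

\begin{lemma}\label{l:exp}
Let $u_k$ be competitors with $|u_k-u|\le C\eps_k$, $\eps_k\to0$. Let $a_k(z,p)$ be uniformly bounded Borel functions such that, for all $z\in\Reg\cup\Rdg$ and $\zeta\in\R^2$,
\begin{equation}\label{blow}
\frac{u_k(z+\eps_k\zeta)-u(z)}{\eps_k}-\max_{p\in\operatorname{ext}\partial u(z)}\big(p\cdot\zeta+a_k(z,p)\big)\longrightarrow0 .
\end{equation}
Then there is $c>0$ such that, for every compact set $Z\subset\Reg$,
\[
\int a_k\,d\mu-\int_\omega a_k(z,\nabla u)\,\hat g\ \ge\ \frac c{\eps_k}\int_Z|\nabla u_k-\nabla u|^2-o(1).
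\]
\end{lemma}

\begin{proof}
On $\Rdg$ put $a_k^\pm=a_k(z,p^\pm)$ and $b_k=m^-(a_k^+-a_k^-)_++m^+(a_k^--a_k^+)_+$. Then
\[
(m^++m^-)\max(a_k^+,a_k^-)-b_k=m^+a_k^++m^-a_k^- .
\]
By \eqref{basic}, \eqref{blow} at $\zeta=0$, and dominated convergence, it is enough to prove that
\begin{equation}\label{ridgegain}
\frac1{\eps_k}\int_{\omega\setminus Z}\B(\nabla u_k,\nabla u)\ge\int_{\Rdg}b_k\,d\Ha^1-o(1).
\end{equation}
Let $n_z=(p^+-p^-)/|p^+-p^-|$, and choose a unit vector $e$ with $n_z\cdot e\ne0$ for $\Ha^1$-almost every $z\in\Rdg$. Consider a generic line $l$ parallel to $e$ and a point $z\in l\cap\Rdg$.

Convergence of convex functions implies convergence of their gradients where the limit is differentiable. So by \eqref{blow}, if for instance $a_k^+\geq a_k^-$, then $\nabla u_k$ is close to $p^+$ and $\nabla u$ is close to $p^-$ on an interval of $l$ next to $z$, of length
\[
\eps_k\Big(\frac{a_k^+-a_k^-}{|p^+-p^-|\,|n_z\cdot e|}-o(1)\Big).
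\]
This interval contributes $b_k(z)/|n_z\cdot e|-o(1)$ to $\eps_k^{-1}\int_l\B$. For finitely many $z$ and large $k$, the intervals are disjoint and avoid $Z$. By the area formula, the sums $\sum_{z\in l\cap\Rdg}b_k/|n_z\cdot e|$ are dominated termwise by a convergent series whose sum is integrable with respect to $l$. Hence
\[
\Big(\sum_{z\in l\cap\Rdg}\frac{b_k}{|n_z\cdot e|}-\frac1{\eps_k}\int_{l\cap\omega\setminus Z}\B\Big)_+\longrightarrow0,
\]
and integration over $l$ gives \eqref{ridgegain}.
\end{proof}

\begin{proposition}\label{p:first}
Let $\Sigma$ be a measurable set of free slopes and let $a$ be an affine function.
\begin{itemize}
\item[i)] If $a>0$ on $\overline\omega$, then $\int_{\{p\in\Sigma\}}a\,d\mu\le\int_{\{\nabla u\in\Sigma\}}a\,\hat g$. In particular,
\begin{equation}\label{U}
\mu\{p\in\Sigma\}\le C\,\nu(\Sigma).
\end{equation}
\item[ii)] If $\Sigma$ is compact, then $\int_{T(\Sigma)}a_+\,dH\ge\int_{T(\Sigma)}a_+\,\hat g$.
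\end{itemize}
\end{proposition}

\begin{proof}
i) We may assume that $\Sigma$ is compact. Let $O\Subset\omega$ be an open neighborhood of $T(\Sigma)$. Let $\Sigma_O$ be the open set of slopes with $\emptyset\neq T(p)\subset O$, and let $u_O=\max_{p\notin\Sigma_O}\ell_p$. Then $u_O\le u$, with equality outside $O$. So the function equal to $\max(u-\eps_ka,u_O)$ in $\omega$ and to $u$ elsewhere is a competitor $u_k$. The quotient in \eqref{blow} tends to
\[
\max_{p\in\partial u(z)}\big(p\cdot\zeta-a(z)1_{\Sigma_O}(p)\big).
\]
If an interior point of $[p^-,p^+]$ is not in $\Sigma_O$, then neither $p^+$ nor $p^-$ is, by (F1). The maximum is therefore attained at an extreme point, and Lemma \ref{l:exp} gives i) for $\Sigma_O$, which contains $\Sigma$. As $O$ decreases to $T(\Sigma)$, the sets $\{\nabla u\in\Sigma_O\}$ decrease to $\{\nabla u\in\Sigma\}$.

ii) Take $\tilde u=\max(u,\max_\Sigma\ell_p+\eps a)$. As $\eps\to0$, $(\tilde u-u)/\eps$ is bounded and tends pointwise to $a_+1_{T(\Sigma)}$. Now use \eqref{basic}.
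\end{proof}

A first consequence is that a ridge cannot be chamfered.

\begin{lemma}\label{l:chamfer}
Let $z_0\in\Rdg$ satisfy $T(p^+)\cap T(p^-)=\{z_0\}$. Then $p^+$ and $p^-$ are the only limit points of $\nabla u(z)$ as $z\to z_0$, $z\in\Reg$.
\end{lemma}

\begin{proof}
Take coordinates with $z_0=0$ and $p^+-p^-$ parallel to $e_1$. Another limit point $\bar p$ would be interior to $[p^-,p^+]$ and would belong to the support of $\nu$. By (F1), $T(\bar p)=\{0\}$, so $\bar p$ is free. For small $\rho$, let
\[
A_\rho=\{|\nabla u-\bar p|<\rho\},\qquad\psi=(\rho-|\nabla u-\bar p|)_+ .
\]
The function $\psi$ jumps only where one of the two traces of $\nabla u$ is in $B_\rho(\bar p)$. So \eqref{U} gives $\int|D\psi|\le C|A_\rho|$. By the coarea formula and the isoperimetric inequality, $\int_0^\rho|A_t|^{1/2}dt\le C|A_\rho|$. Since $|A_t|>0$ for $t>0$, this differential inequality implies $|A_\rho|\ge c\rho^2$, as in De Giorgi's density estimate.

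On the other hand, $(\nabla u(z)-p^\pm)\cdot z\ge0$ implies $|x|\le C\rho|z|$ on $A_\rho$, and $A_\rho$ shrinks to $0$. Thus $A_\rho$ lies in a strip of width $o(\rho)$. Poincar\'e's inequality gives $\frac\rho2|A_{\rho/2}|\le\int\psi\le o(\rho)|A_\rho|$. Then $|A_\rho|$ decays faster than every power of $\rho$, a contradiction.
\end{proof}

\section{Application to optimal convex shapes}\label{s:app}

\subsection{Curvature at regular points}

\begin{proposition}\label{p:diffuse}
\begin{itemize}
\item[i)] The set of points of $\Reg$ whose face is a single point is null for the Lebesgue measure and for $H$.
\item[ii)] The set of regular points of rulings is null for $H$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\delta_k\to0$ and $\eps_k=\delta_k^2$. We write slopes as $p=(p_1,q)$.

\smallskip\noindent{\it Proof of} i). Let $Z$ be a compact set of such points, and $\Sigma=\nabla u(Z)$. Proposition \ref{p:first}, applied to the compact subsets of $\Sigma$, shows that $H=\hat g\,dz$ on $Z$. Suppose $|Z|>0$. The Alexandrov Hessian of $u$ is then nonzero almost everywhere on $Z$. After reducing $Z$ and rotating the axes, we may assume that $\partial u$ is differentiable at each point of $Z$, with $u_{yy}>2/M$ for some constant $M$.

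By averaging, there are translates $Q_k$ of $\delta_k\Z$ such that $\int_Z\dist(u_y,Q_k)^2\ge\eps_k|Z|/12$. Set
\begin{equation}\label{cut}
u_k=\max\Big(u,\ \max_{p\in\Lambda_k}\ell_p+M\eps_k\Big),
\end{equation}
where $\Lambda_k=\{p:\ q\in Q_k,\ \dist(p,\Sigma)\le\sqrt{\delta_k}\}$. Let $z\in Z$ and let $k$ be large. On the vertical line through $z$, at a distance less than $M\delta_k$, there is a point with a subgradient $p\in\Lambda_k$ such that $|q-u_y(z)|\le\delta_k$. Then $\ell_p(z)>u(z)-M\eps_k$, so $u_k(z)>u(z)$. Since $\partial_yu_k\in Q_k$ almost everywhere on $\{u_k>u\}$, we obtain
\[
\liminf\eps_k^{-1}\int|\nabla u_k-\nabla u|^2\ge|Z|/12 .
\]
But $(u_k-u)/\eps_k$ is bounded and tends to $0$ outside $Z$, and $H=\hat g\,dz$ on $Z$. So the left-hand side of \eqref{basic} is $o(\eps_k)$, a contradiction.

\smallskip\noindent{\it Proof of} ii). Suppose the contrary. By a countable decomposition we find coordinates, numbers $x_0<x_1$, and a compact set $\Sigma$ of slopes of rulings with the following properties:
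\begin{itemize}
\item $H(T(\Sigma)\cap\Reg)>0$;
\item the relative interior of each $T(p)$, $p\in\Sigma$, crosses both lines $x=x_i$;
\item $|p^+-p^-|>\operatorname{diam}\Sigma$ at each ridge point of $T(\Sigma)$.
\end{itemize}
By (F1), no $p\in\Sigma$ is interior to a segment $[p^-,p^+]$. Hence $\partial u(z)\cap\Sigma=\{p\}$ whenever $p\in\Sigma$ and $z\in T(p)$ is not a vertex.

Let $\varphi_i$ be the Legendre transform of $u(x_i,\cdot)$. For $p\in\Sigma$ we have $\ell_p(x_i,y)=qy-\varphi_i(q)$, and $T(p)$ crosses the line $x=x_i$ at $y=\varphi_i'(q)$. So $p$ is a Lipschitz function of $q$, and we identify $\Sigma$ with a compact set $Q\subset\R$. The image on $Q$ of $H|_{T(\Sigma)\cap\Reg}$ is absolutely continuous by (F2), and is at most $C\nu$ by \eqref{U}. We may thus reduce $Q$ so that $\nu(Q)>0$, $\nu|_Q\le C\,dq$, and $\varphi_0,\varphi_1$ are twice differentiable on $Q$ with bounded second derivatives.

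Let $r_p$ be the affine function of $x$ with $r_p(x_i)=\varphi_i''(q)$. For $z\in T(p)$ and $p'\to p$ in $\Sigma$,
\begin{equation}\label{taylor}
0\ge(\ell_{p'}-\ell_p)(z)=-\tfrac12r_p(x)(q'-q)^2+o(|q'-q|^2),
\end{equation}
because this holds at the two crossing points and $\ell_{p'}-\ell_p$ is affine.

Let $Q_k$ be a maximal $\delta_k$-separated subset of $Q$, and let $\Lambda_k$ be the corresponding set of slopes. Define $u_k$ by \eqref{cut}, and set
\[
a_k(z,p)=\Big(M-\frac{r_p(x)\dist(q,Q_k)^2}{2\eps_k}\Big)1_\Sigma(p).
\]
We take $M$ so large that $a_k\ge1$ on $\overline\omega\times\Sigma$.

Let us check \eqref{blow}. Near a point outside $T(\Sigma)$ we have $u_k=u$ for large $k$. At $z\in T(p)$, we must maximize
\[
p'\cdot\zeta+M+(\ell_{p'}-\ell_p)(z)/\eps_k
\]
over $p'\in\Lambda_k$. The slope with $q'$ nearest to $q$ gives $p\cdot\zeta+a_k(z,p)+o(1)$. A maximizing slope satisfies $u(z)-\ell_{p'}(z)=O(\eps_k)$, so it tends to $p$. By \eqref{taylor} it gives no more, up to $o(1)$. Since $a_k(z,p)>0$, \eqref{blow} follows.

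Approximating $p\mapsto a_k(\cdot,p)$ by simple functions, we deduce from Proposition \ref{p:first} i) that $\int a_k\,d\mu\le\int a_k\hat g$. Let $Z\subset T(\Sigma)\cap\Reg$ be compact with $|Z|>0$. Lemma \ref{l:exp} gives $\int_Z|\nabla u_k-\nabla u|^2=o(\eps_k)$.

However, each point of $Z$ lies in $\{u_k>u\}$ for large $k$, and there $\partial_yu_k\in Q_k$ almost everywhere. As $\#Q_k\le C/\delta_k$ and $\nu|_Q\le C\,dq$, the set $\{z\in Z:\dist(u_y,Q_k)<\eta\delta_k\}$ has area at most $C\eta$. For small $\eta$ this gives $\int_Z|\nabla u_k-\nabla u|^2\ge c\,\eps_k$, a contradiction.
\end{proof}

\begin{corollary}\label{c:ends}
Let $\mathcal N\subset\omega$ be $\Ha^1$-null. For $\nu$-almost every slope $p$ of a ruling, both endpoints of $T(p)$ belong to $\Rdg\setminus\mathcal N$.
\end{corollary}

\begin{proof}
Otherwise, by a countable decomposition, there are coordinates, a number $x_0$ and a compact set $\Sigma$ of slopes with the following properties. Each $T(p)$ is a ruling whose relative interior crosses $x=x_0$, its right endpoint is not in $\Rdg\setminus\mathcal N$, and $T(\Sigma)\cap\{x>x_0\}$ has positive area. By Proposition \ref{p:diffuse} this last set is $H$-null. Since $\hat g>0$, this contradicts Proposition \ref{p:first} ii) with $a=x-x_0$.
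\end{proof}

\subsection{The boundary near the end of a ruling}

An {\em end} is a point $z\in\Rdg$ together with a labelling of $p^\pm$ for which $T(p^+)$ is a ruling. The slope $p^-$ need not be free. Since the interior points of a ruling are regular, $T(p^+)\cap T(p^-)=\{z\}$. Consequently
\[
\pm(p^+-p^-)\cdot(b-z)>0\qquad\text{for all }b\in T(p^\pm)\setminus\{z\}.
\]
The slopes whose face is a single ridge point of $\omega$ are free and form a $\nu$-null set. By \eqref{U}, $T(p^-)\neq\{z\}$ for $\Ha^1$-almost every end. For each such end we choose $b^\pm\in T(p^\pm)\setminus\{z\}$, and we put $\Psi=(z,p^+,p^-,b^+,b^-)$ and $e=(p^+-p^-)^\perp$.

We call the end {\em good} if $\Psi$ is a limit of such data $\Psi'$ with $(z'-z)\cdot e>0$, and also of such data with $(z'-z)\cdot e<0$.

\begin{lemma}\label{l:good}
$\Ha^1$-almost every end is good.
\end{lemma}

\begin{proof}
Monotonicity of $\partial u$ gives $|(p^+-p^-)\cdot(z'-z)|\le|\Psi'-\Psi|\,|z'-z|$. So if $\Psi'\neq\Psi$ are close, then $(z'-z)\cdot e$ and $(z'-z)\cdot e'$ are nonzero and have the same sign. Therefore a small open set of $\R^{10}$ contains at most one $\Psi$ for which it contains no $\Psi'$ with $(z'-z)\cdot e>0$. The same is true for the other sign. Using a countable basis, we see that only countably many of the data $\Psi$ are not good.
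\end{proof}

The next proposition says that near a good end the body is the intersection of two convex bodies, each with curvature $O(s)$ within distance $s$ of the ridge.

\begin{proposition}\label{p:ridge}
Consider a good end, and coordinates in which $z=0$ and $p^+-p^-=\theta e_1$, $\theta>0$. Near $0$ there are a Lipschitz curve $\Gamma=\{z_y=(\gamma(y),y)\}$, transversal to $T(p^+)$, and convex functions $u^\pm$ such that
\[
u=\max(u^+,u^-),\qquad u^+=u^-\text{ on }\Gamma,\qquad\partial_x(u^+-u^-)\ge\theta/2 .
\]
Except for countably many $y$, $\partial u(z_y)=[p^-(y),p^+(y)]$, and $p^+(y)$ is free. Moreover, for some $r>0$:
\begin{itemize}
\item[i)] $\displaystyle\int_{-r}^r\sup_{B_s(z_y)}|\nabla u^\pm-p^\pm(y)|\,dy\le Cs$ for all small $s$;
\item[ii)] for almost every $y\in(-r,r)$ such that $T(p^+(y))$ is a ruling close enough to $T(p^+)$, we have $u^+=\ell_{p^+(y)}$ on a prolongation of this ruling beyond $z_y$.
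\end{itemize}
\end{proposition}

\begin{proof}
The {\em inclination} of a segment is its ratio $|\Delta y/\Delta x|$. Fix $K\ge1$ larger than the inclinations of $[0,b^\pm]$, and let $\eps_0=\min(1,\theta)/(100K)$.

By Lemma \ref{l:chamfer}, the regular points of a small disc $B\subset\omega$ around $0$ fall into two classes, with gradients close to $p^+$ and to $p^-$. Take the supremum of the tangent planes in each class. This writes $u$, in $B$, as the maximum of two convex functions whose subgradients are close to $p^+$ and to $p^-$. They agree on a graph $\Gamma$. We take $B$ so small that $|\gamma'|\le\eps_0$, that these subgradients are within $\eps_0$ of $p^\pm$, and that those close to $p^+$ are free. Thus each point of $\Gamma$ is nonregular and has a free subgradient.

We construct $u^+$. The construction of $u^-$ is symmetric, since we use no other information about free slopes. Fix a small $\rho>0$. As the end is good, there are ridge points $z_{y_A},z_{y_B}$ with $y_A<0<y_B$, as close to $0$ as we wish, with the following property: their $+$ sides contain segments $[z_{y_A},b_A]$ and $[z_{y_B},b_B]$ of inclination less than $K$, with $b_A,b_B$ on the line $x=\rho$.

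Let $\Y$ be the set of $y\in[y_A,y_B]$ for which $z_y$ is not a vertex. For $y\in\Y$ write $p^+(y)=p(y)=(p_1(y),q(y))$, $\ell_y=\ell_{p(y)}$ and $T_y=T(p(y))$. The face $T_y$ does not meet $B\cap\{x<\gamma\}$. Since $m^+\ge c>0$ on $\Gamma$, \eqref{U} gives
\begin{equation}\label{Uridge}
|\{y\in\Y:\ p(y)\in\Sigma\}|\le C_0\,\nu(\Sigma)\qquad\text{for every set $\Sigma$ of free slopes.}
\end{equation}

\noindent{\it Step 1: quasi-concavity.} Let $b=(\rho,\beta)$ with $|\beta|\le2K\rho$. We claim that
\[
M_b(y)=\max\{\ell_p(b):\ p\in\partial u(z_y)\}
\]
is quasi-concave on $[y_A,y_B]$. This function is upper semicontinuous, and equals $\ell_y(b)$ on $\Y$. If the claim fails, there are $y_1<y_2$ with $M_b<\min(M_b(y_1),M_b(y_2))$ on $(y_1,y_2)$.

Let $y\in\Y\cap(y_1,y_2)$. Comparing $\ell_y$ with the plane which realizes $M_b(y_i)$, we see that $\ell_y<u$ on $(z_{y_i},b]$. Let $W$ be the closed curvilinear triangle bounded by these two segments and by $\Gamma$. Its area is at most $4\rho(y_2-y_1)$. A segment of $T_y$ issuing from $z_y$ can leave $W$ only through $z_{y_1}$ or $z_{y_2}$. In that case, by (F1), it lies in every face containing that point. It is then contained in $\omega$ and has no regular point.

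So $p(y)$ is free, and the regular points of $T_y$ lie in $W$. By \eqref{Uridge}, $1\le4C_0\rho$, which is false for small $\rho$.

\smallskip\noindent{\it Step 2: definition of $u^+$.} The function $M_{b_A}$ is maximal at $y_A$, so by Step 1 it is nonincreasing. Likewise $M_{b_B}$ is nondecreasing. Let $y<y'$ be in $\Y$, and $a=\ell_{y'}-\ell_y$. Then
\[
a(b_A)\le0\le a(b_B),\qquad a(z_y)\le0\le a(z_{y'}).
\]
So $a$ vanishes on a segment of inclination at most $2K$, that is, $|a_x|\le2K|a_y|$. The second pair of inequalities now gives $a_y\ge0$. Therefore
\begin{equation}\label{cone}
|p_1(y')-p_1(y)|\le2K\big(q(y')-q(y)\big)\qquad\text{for }y<y'.
\end{equation}
We extend $q$ to a nondecreasing function on $[y_A,y_B]$. Consider the cones
\[
C_\pm(y)=z_y+\{\zeta:\ \pm\zeta_2\ge2K|\zeta_1|\}.
\]
By \eqref{cone},
\begin{equation}\label{dom}
\ell_{y'}\le\ell_y\quad\text{on $C_-(y)$ if $y'>y$,\quad and on $C_+(y)$ if $y'<y$}.
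\end{equation}
The inequality is strict in the interior of the cone unless $p(y')=p(y)$.

Let $\underline u=\sup_{y\in\Y}\ell_y$. Then $\underline u\le u$, with equality on $\Gamma$ near $0$. We define $u^+=u$ on $\{x\ge\gamma\}$ and $u^+=\underline u$ on $\{x\le\gamma\}$. Since $\underline u$ touches $u^+$ from below along $\Gamma$, (F3) shows that $u^+$ is convex near $0$. Also $u^+\le u$ and $|\nabla u^+-p^+|\le\eps_0$. This proves the assertions which precede i).

\smallskip\noindent{\it Step 3: long faces.} We claim that each interval $I\subset(y_A,y_B)$ contains some $y\in\Y$ for which $T_y$ contains a segment issuing from $z_y$, of inclination at most $3K$ and horizontal extent at least $c\sqrt{|I|}$. Such a segment necessarily points to the right.

Let $\Sigma=p(I\cap\Y)$. If $\Sigma$ contains $p(y_A)$ or $p(y_B)$, we use the segment from the corresponding $z_y$ to $b_A$ or $b_B$. Otherwise let $y_1,y_2$ be the infimum and the supremum of $p^{-1}(\Sigma)$, and $l=y_2-y_1\ge|I|$. By \eqref{cone}, $p^{-1}(\Sigma)$ contains $\Y\cap(y_1,y_2)$. By \eqref{dom}, $T(\Sigma)$ avoids the interiors of $C_-(y_1)$ and $C_+(y_2)$. Thus
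\[
T(\Sigma)\subset z_{y_1}+\{|\zeta_2|\le2K|\zeta_1|+2l\}.
\]
Suppose that $|\zeta_1|\le2c\sqrt l$ on $T(\Sigma)$. Then the slopes of $\Sigma$ are free and $\nu(\Sigma)\le16Kc^2l+16c\,l^{3/2}$. For small $c$ this contradicts \eqref{Uridge}. So some $T_y$ with $y\in I$ has a point where $|\zeta_1|>2c\sqrt l$. If $y_B-y_A$ is small enough, this is much larger than $l$, and the segment from $z_y$ to that point proves the claim.

\smallskip\noindent{\it Step 4: proof of} i). Let $y\in\Y$ be near $0$ and let $s$ be small. Apply Step 3 to the two intervals $y\pm(20Ks,40Ks)$. The two segments so obtained cross the line $x=\gamma(y)+3s$, one above and one below the level $y$, at vertical distances between $8Ks$ and $52Ks$. The crossing points, and their reflections in the line $x=\gamma(y)$, are the corners of a rectangle containing $B_{2s}(z_y)$. At all four corners $u^+=\underline u$.

By \eqref{dom}, on this rectangle $\underline u$ is the supremum of the $\ell_{y'}$ with $|y'-y|<100Ks$. Put
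\[
\varpi_s(y)=q(y+100Ks)-q(y-100Ks).
\]
For such $y'$ we have $(\ell_{y'}-\ell_y)(z_y)\le0$ and $|p(y')-p(y)|\le C\varpi_s(y)$. Hence $u^+-\ell_y\le Cs\,\varpi_s(y)$ at the corners. By convexity,
\[
0\le u^+-\ell_y\le Cs\,\varpi_s(y)\quad\text{in }B_{2s}(z_y),
\]
and so $|\nabla u^+-p(y)|\le C\varpi_s(y)$ in $B_s(z_y)$. Since $q$ is monotone and bounded, $\int\varpi_s\le Cs$.

\smallskip\noindent{\it Step 5: proof of} ii). Let $Y$ be the set of $y\in\Y$ such that $T_y$ is a ruling containing a point $b(y)=(\rho,\beta(y))$ with $|\beta(y)|\le2K\rho$. By \eqref{cone}, $\beta$ is nondecreasing on $Y$. So almost every $y_0\in Y$ is a density point of $Y$ and a continuity point of $q$, and satisfies $|\beta(y)-\beta(y_0)|\le C_1|y-y_0|$ on $Y$ for some $C_1=C_1(y_0)\geq 1$. Fix such a $y_0$ and let
\[
\bar z=z_{y_0}-\eps\,(b(y_0)-z_{y_0}),\qquad0<\eps\le1/(12C_1).
\]
For every small $h>0$ there is $y^*\in Y\cap[y_0+2h,y_0+3h]$. Let $y<y'$ be in $\Y\cap[y_0+h/2,y_0+2h]$, and $a=\ell_{y'}-\ell_y$. Since $M_{b(y^*)}$ is maximal at $y^*$, Step 1 gives $a(b(y^*))\ge0\ge a(z_y)$. So $a\le0$ at the point $\zeta=z_y-\eps(b(y^*)-z_y)$.

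The vector $\zeta-\bar z$ has second component at least $(y-y_0)/2$, and first component at most $2\eps_0(y-y_0)$ in absolute value. By \eqref{cone}, $a(\bar z)\le a(\zeta)\le0$.

Thus $y\mapsto\ell_y(\bar z)$ is nonincreasing on $\Y\cap(y_0,y_1]$, for some $y_1\in\Y$ independent of $\eps$. Its limit at $y_0$ is $\ell_{y_0}(\bar z)$. For small $\eps$ we have $\bar z\in C_-(y_1)$, so \eqref{dom} covers the values $y>y_1$. The same argument applies to $y<y_0$. We conclude that $u^+(\bar z)=\underline u(\bar z)=\ell_{y_0}(\bar z)$, and by convexity $u^+=\ell_{y_0}$ on $[\bar z,z_{y_0}]$.
\end{proof}

\subsection{Folding along rulings}

The deformation below changes the curvature by a constant factor between consecutive rulings. It is the spatial counterpart of the planar deformations of \cite{LRP,LN}.

\begin{proposition}\label{p:fold}
The union of all rulings has zero area.
\end{proposition}

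\begin{proof}
Suppose not.

\smallskip\noindent{\it Step 1: choice of the rulings.} By Corollary \ref{c:ends}, Lemma \ref{l:good} and Lusin's theorem, there is a compact set $\Sigma$ of slopes of rulings with $\nu(\Sigma)>0$ and the following properties. Both ends of each $T(p)$, $p\in\Sigma$, are good, and the endpoints and their subdifferentials depend continuously on $p$. Fix $p_*$ in the support of $\nu|_\Sigma$, and apply Proposition \ref{p:ridge} at both ends of $T_*=T(p_*)$. Near each end we use the coordinates and the notation of that proposition.

Let $O\subset\omega$ be a thin open rectangle around $T_*$. Let $O^+$ be the part of $O$ between the two ridge curves; it is a Lipschitz domain. The two functions $u^+$, together with $u|_{O^+}$, define one convex function on $O$, which we still call $u^+$.

The rulings of $\Sigma$ close to $T_*$ end on the two ridge curves. By Corollary \ref{c:ends}, $\nu$-almost all of them satisfy Proposition \ref{p:ridge} ii) at both ends. Moreover $\nu|_\Sigma$ has no atoms. So for every small $\delta>0$ we can choose five such rulings $T_0,\dots,T_4$ within distance $\delta$ of $T_*$. They are disjoint, and we number them in order across $O^+$. Let $\ell_0,\dots,\ell_4$ be their affine functions. In what follows, $c$ and $C$ depend neither on $\delta$ nor on this choice.

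\smallskip\noindent{\it Step 2: the deformation.} Enlarge $O^+$ to $O'\subset O$ by moving its two ends to the curves $x=\gamma(y)-\eps$. For small $\eps$, the lines carrying the $T_j$ are disjoint in $O'$, and $u^+=\ell_j$ on the $j$-th line in $O'$. Orient these lines so that $T_{j+1}$ is above $T_j$. Let $h_j=u^+-\ell_j$ above the $j$-th line, and $h_j=0$ below it.

The conditions $\sum c_j=0$ and $\sum c_j\ell_j=0$ are four linear equations, so they have a solution $(c_0,\dots,c_4)\neq0$. The Lipschitz function $v=\sum c_jh_j$ vanishes below the first line and above the last. If $j$ is the first index with $c_j\ne0$, then $j<4$ and $v\ne0$ on the relative interior of $T_{j+1}$.

For small $|t|$, the function $u^++tv$ is locally convex in $O'$. Indeed, between two lines it is a positive multiple of $u^+$ plus an affine function. Near the $j$-th line it is a fixed affine function plus, on each side, a positive multiple of $u^+-\ell_j\ge0$. So (F3) applies.

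Define $u_t=\max(u^++tv,u^-)$ near the two ends of $O'$, $u_t=u^++tv$ in the rest of $O'$, and $u_t=u$ outside $O'$. For small $|t|$ we have $u_t=u$ near $\partial O'$. So $u_t$ is a competitor, with corresponding set $\Om^t$. Note that $u_t+u_{-t}\ge2u$.

\smallskip\noindent{\it Step 3: size of $v$.} Let $W$ be the part of $O^+$ between $T_0$ and $T_4$, and put $\mathsf N=\|\nabla v\|_{L^2(W)}>0$. We have $|W|\le C\delta$. The Sobolev--Poincar\'e inequality in $O^+$ and H\"older's inequality give
\begin{equation}\label{Lr}
\|v\|_{L^k(W)}\le C_k\,\delta^{1/(2k)}\mathsf N\qquad(2\le k<\infty).
\end{equation}
Let $I$ be the interval of values of $y$ between $T_0$ and $T_4$ on one of the ridge curves, so that $|I|\le C\delta$. By Proposition \ref{p:ridge} i), for almost every $y\in I$ the gradient $\nabla u^+$ tends to $p^+(y)$ at $z_y$, and $\nabla v$ has a limit $\nabla v(z_y)$ there.

Between two consecutive lines, $\nabla v$ is a fixed affine function of $\nabla u^+$. If $z_y$ lies strictly between $T_j$ and $T_{j+1}$, then the regular points of $T(p^+(y))$ lie in the part of $W$ between $T_j$ and $T_{j+1}$. Indeed, by (F1), a segment from $z_y$ to such a point can cross neither these rulings nor the ridge curves. Applying \eqref{Uridge} to the level sets of $|\nabla v|$ in each of the four parts of $W$, we get $\int_I|\nabla v(z_y)|^2dy\le C\mathsf N^2$. Since $v(z_y)=0$ at the ends of $I$,
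\begin{equation}\label{trace}
\sup_I|v(z_y)|+\int_I|\nabla v(z_y)|\,dy\le C\sqrt\delta\,\mathsf N .
\end{equation}

\noindent{\it Step 4: the perimeter.} From now on $t\to0$ with $v$ fixed. Near each end, $x\mapsto u^+-u^-+tv$ has derivative at least $\theta/4$. So it has a single zero $\gamma_t(y)$, which equals $\gamma(y)$ for $y\notin I$. By \eqref{trace}, $|\gamma_t-\gamma|<s:=C|t|\sqrt\delta\,\mathsf N$. We have
\begin{equation}\label{Pt}
P(\Om^t)-P(\Om_0)=\int_W\big(L[u+tv]-L[u]\big)+\sum_{\text{ends}}\int_I\int_{\gamma_t(y)}^{\gamma(y)}\big(L[u^++tv]-L[u^-]\big)\,dx\,dy .
\end{equation}
Set
\[
e(y)=s+\sup_{B_s(z_y)}\big(|\nabla u^+-p^+(y)|+|\nabla u^--p^-(y)|+|t|\,|\nabla v|\big).
\]
Proposition \ref{p:ridge} i) and \eqref{trace} give $\int_Ie\le Cs+o(t)$. In $B_s(z_y)$ we have
\[
L[u^++tv]-L[u^-]=G_1(y)+O(e(y)),\qquad\partial_x(u^+-u^-+tv)=G_2(y)+O(e(y)),
\]
where $G_1$ and $G_2\ge\theta/2$ are bounded and independent of $t$. The second relation gives $\gamma-\gamma_t=t\,v(z_y)/G_2+O(se)$. So each end contributes to \eqref{Pt} the linear term $t\int_Iv(z_y)G_1/G_2\,dy$, with an error at most $Cs^2+o(t^2)$.

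The linear terms cancel between $t$ and $-t$. Using $L_{pp}>0$ and \eqref{Lr} in the integral over $W$, we obtain
\begin{equation}\label{Psec}
P(\Om^t)+P(\Om^{-t})-2P(\Om_0)\ge\big(c-C\sqrt\delta\big)\,t^2\mathsf N^2+o(t^2).
\end{equation}

\noindent{\it Step 5: the lower order term.} Apply Proposition \ref{p:weight} to $w=u_{\pm t}-u$, with $\Gamma$ the union of the two ridge arcs. The sum of the two linear terms is $-\int\hat g\,(u_t+u_{-t}-2u)\le0$.

The strips $|x-\gamma(y)|\le s$ have area $O(|t|)$. In them $|\nabla w|\le C$ and $|w|\le d=O(|t|)$. Their contribution to the right-hand side of \eqref{weight} is thus $O(|t|^{2+2\kappa})$. Outside the strips $w=\pm tv1_W$. The function $\dist(\cdot,\Gamma)^{2\kappa-1}$ is integrable to a power larger than $1$, so H\"older's inequality and \eqref{Lr} give $\int_Wd^{2\kappa-1}v^2\le C\delta^\sigma\mathsf N^2$ for some $\sigma>0$. Choosing $\eta=\delta^{\sigma/2}$, we find
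\begin{equation}\label{Fsec}
F(\Om^t)+F(\Om^{-t})-2F(\Om_0)\le C\delta^{\sigma/2}\,t^2\mathsf N^2+o(t^2).
\end{equation}
Take $\delta$ small, and then $t$ small. By \eqref{Psec} and \eqref{Fsec}, $J(\Om^t)+J(\Om^{-t})<2J(\Om_0)$, which contradicts local minimality.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

It is enough to argue in each of the countably many charts of Section \ref{ss:method}. The face of a regular point with free slope is a point, a ruling or a facet. By Propositions \ref{p:diffuse} i) and \ref{p:fold}, the first two cases occur on a set of zero area. This proves i).

It follows that the free slopes which are not slopes of facets form a $\nu$-null set. By \eqref{U}, the pairs $(z,p)$ with such a slope are $\mu$-null. Since $m^\pm>0$ on $\Rdg$, this proves ii).

Finally, $H$ vanishes on the regular points of the first two kinds by Proposition \ref{p:diffuse}. It vanishes on the regular points of facets by (F2), because $\nabla u$ takes only countably many values there. As $\mathcal K$ is comparable to $H$, this proves iii). \qed

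\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, {\it Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BFL} D. Bucur, I. Fragal\`a, J. Lamboley, Optimal convex shapes for concave functionals, {\it ESAIM Control Optim. Calc. Var.} 18 (2012), 693--711.

\bibitem{HP} A. Henrot, M. Pierre, {\it Shape Variation and Optimization: A Geometrical Analysis}, EMS Tracts in Mathematics 28, 2018.

\bibitem{LRP} T. Lachand-Robert, M. A. Peletier, Newton's problem of the body of minimal resistance in the class of convex developable functions, {\it Math. Nachr.} 226 (2001), 153--176.

\bibitem{LN} J. Lamboley, A. Novruzi, Polygons as optimal shapes with convexity constraint, {\it SIAM J. Control Optim.} 48 (2009), 3003--3025.

\bibitem{LNP1} J. Lamboley, A. Novruzi, M. Pierre, Regularity and singularities of optimal convex shapes in the plane, {\it Arch. Ration. Mech. Anal.} 205 (2012), 311--343.

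\bibitem{LNP2} J. Lamboley, A. Novruzi, M. Pierre, Estimates of first and second order shape derivatives in nonsmooth multidimensional domains and applications, {\it J. Funct. Anal.} 270 (2016), 2616--2652.

\bibitem{LNP3} J. Lamboley, A. Novruzi, M. Pierre, Polygons as maximizers of Dirichlet energy or first eigenvalue of Dirichlet-Laplacian among convex planar domains, arXiv:2109.10669.

\bibitem{Pl} A. Plakhov, A solution to Newton's least resistance problem is uniquely defined by its singular set, arXiv:2109.14207.

\bibitem{ZZ} R. Zhang, N. Zhang, A single-point obstruction to local minimality in the P\'olya--Szeg\H o capacity--area problem, arXiv:2611.35295.

\end{thebibliography}

\end{document}
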